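# Minimax Redundancy for Memoryless Sources, Uniformly in the Alphabet Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $R(n,k)$ be the minimax expected redundancy for $n$ letters from an unknown memoryless source on $k$ symbols. Xie and Barron found $R(n,k)$ up to $o(1)$ for fixed $k$. We find it up to $O((k/n)^{3/2})$, uniformly for $k$ between 2 and any constant multiple of $n$, in terms of the capacity $C(\mu)$ of the Poisson channel with mean input $\mu=n/k$. For fixed $k$ this gives the terms of order $n^{-1/2}$ and $n^{-1}$, both determined by one absolute constant. For every $k=o(n)$ it gives $R(n,k)$ up to $o(1)$, and in that range the Xie–Barron formula remains valid exactly when $k=o(n^{1/3})$. For $k$ of order $n$ it gives $R(n,k)=kC(n/k)+O(1)$. We construct a prior and a code that are optimal within the same error. Jeffreys' prior is shown to be suboptimal at order $n^{-1/2}$.**

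***Index Terms*—Universal coding, minimax redundancy, large alphabets, multinomial channel, Poisson channel, least favorable prior.**

## I. Introduction

Let $P_\theta$ be the law of $n$ independent letters drawn from a distribution $\theta$ on $k$ symbols. A code built from a distribution $Q$ has expected redundancy $D(P_\theta\|Q)$. The best guarantee over the whole probability simplex is

$$R(n,k)=\min_Q\max_\theta D(P_\theta\|Q)=\max_W\min_Q\int D(P_\theta\|Q)\,W(d\theta).$$

The second equality [5] identifies $R(n,k)$ with the capacity of the multinomial channel. All logarithms are natural.

For fixed $k$, the leading term $\frac{k-1}2\log n$ was found in [2], [3]. Clarke and Barron [4] obtained the constant term on compact interior subsets. For the whole simplex, Xie and Barron [1] proved that $R(n,k)=A(n,k)+o(1)$, where

$$A(n,k)=\frac{k-1}{2}\log\frac n{2\pi e}+\log\frac{\Gamma(1/2)^k}{\Gamma(k/2)}.$$

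Their upper bound was recently made explicit by Favano *et al.* [6] for $k=2$ and by Baniasadi *et al.* [7] for general $k$. The bound in [7] exceeds $A(n,k)$ by a term of order at least $1/\log n$. That paper asks for the behavior of $R(n,k)$ when $n$ and $k$ grow together, particularly when $k$ is of order $n$.

For growing alphabets, precise asymptotics are known for the worst-case regret, which is the logarithm of an explicit sum [9], [10]. For expected redundancy and the associated channel, the results of Shamir [8], Gerzon *et al.* [12], and Tamir and Weinberger [13] concern the leading order or the rate per alphabet symbol. They do not determine $R(n,k)$ within a bounded additive error.

Our answer uses a scalar channel. Let $C(\mu)$ be the maximum of $I(X;Y)$ over $X\ge0$ with $EX\le\mu$, where $Y$ given $X$ is Poisson with mean $X$. It is known that $C(\mu)-\frac12\log\mu\to0$, and bounds on this difference are given in [14]–[16].

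**Theorem:** There is an absolute constant $\kappa$, with $0.8<\kappa<1.3$, such that

$$\delta(\mu):=C(\mu)-\frac12\log\mu-\frac{\kappa}{\sqrt{2\mu}}-\Big(\frac16-\frac{3\kappa^2}8\Big)\frac1\mu=O(\mu^{-3/2})\quad\text{as }\mu\to\infty. \tag{1}$$

Put

$$\alpha_k=\frac{\kappa\,k\,\Gamma(k/2)}{\Gamma((k-1)/2)},\qquad \beta_k=\frac{(k-1)^2}6+\frac{\kappa^2k(k-1)(k-2)}4-\frac{\alpha_k^2}2 .$$

For every $M\ge1$, uniformly over $2\le k\le Mn$,

$$R(n,k)=A(n,k)+\frac{\alpha_k}{\sqrt n}+\frac{\beta_k}n+k\,\delta(n/k)+O\big((k/n)^{3/2}\big). \tag{2}$$

The Bayes risk of the prior $W$ of Section II and the maximum risk of the code $\tilde Q$ of Section III are both within $O((k/n)^{3/2})$ of $R(n,k)$. For fixed $k$ and large $n$, the Bayes risk of Jeffreys' prior is at most $R(n,k)-c_k/\sqrt n$, with $c_k>0$.

*Remark 1:* For fixed $k$ the last two terms of (2) are $O(n^{-3/2})$. For example,

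$$R(n,2)=\frac12\log\frac{\pi n}{2e}+\frac{2\kappa}{\sqrt{\pi n}}+\Big(\frac16-\frac{2\kappa^2}\pi\Big)\frac1n+O(n^{-3/2}).$$

*Remark 2:* Since $\Gamma(k/2)^2/\Gamma((k-1)/2)^2=k/2-3/4+O(1/k)$, we have

$$\alpha_k=\kappa k^{3/2}/\sqrt2+O(\sqrt k),\qquad \beta_k=\big(\tfrac16-\tfrac{3}{8}\kappa^2\big)k^2+O(k). \tag{3}$$

Hence (2) implies

$$R(n,k)=A(n,k)+k\Big[C(n/k)-\frac12\log\frac nk\Big]+O\big(\sqrt{k/n}\big).$$

The error vanishes for all $k=o(n)$, which is the entire range in which the redundancy per letter vanishes. In that range $R-A\sim\alpha_k/\sqrt n$, so $R-A\to0$ if and only if $k=o(n^{1/3})$. When $k$ is of order $n$ we obtain $R(n,k)=kC(n/k)+O(1)$, which answers the question of [7] up to a bounded term. We do not identify that bounded term or a closed form for $\kappa$, and we do not treat $k/n\to\infty$.

*Remark 3:* Several ingredients come from earlier work. Yang and Barron [11] code the counts by independent tilted laws conditioned on their sum. The mean-constrained Poisson channel is used for multinomial sampling in [12]. The digamma identities (6) come from entropy estimation [18], [19]. The weights $w$ below give Cheraghchi's digamma distribution, which Cheraghchi and Ribeiro [16] use to bound $C(\mu)$.

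The closest result to our Proposition 1(c) is due to Fan *et al.* [17]. For the peak-constrained Poisson channel, they prove that the optimal output rapidly approaches a reference sequence away from the endpoints, and they expand that channel's capacity to all orders. We need an analog of their localization under a mean constraint, and we prove it directly.

Section II sets up the notation. Section III shows that the lower and upper values are close to a single quantity $L$. Section IV evaluates $L$ for fixed $k$, and Section V makes the evaluation uniform in $k$. The supporting estimates are proved in the Appendix.

## II. Notations and Definitions

Fix $M\ge1$. Throughout, $\mu\ge1/M$ is real, and $\mu=n/k$ whenever $n$ and $k$ appear. Positive constants $K,c$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $M$ and on any displayed subscripts. Only finitely many pairs $(n,k)$ have $n$ below a given bound, so we assume that $n$ is large.

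A law on count vectors defines a code by spreading each mass evenly over the corresponding strings. Sources and their mixtures have this form, and relative entropy is preserved. We therefore regard $P_\theta$ as a multinomial law.

Let $p_x$ be the Poisson law with mean $x$. Write $\mathsf Pf(x)$ for the mean of $f$ under $p_x$, and $\mathsf Bf(x)$ for its mean under Binomial$(n,x/n)$. With $\Delta f(y)=f(y+1)-f(y)$, we have $(\mathsf Pf)'=\mathsf P\Delta f$. Put $I_j=[j^2,(j+1)^2]$ for integers $j\ge0$. We use the elementary bounds

$$(\sqrt x-\sqrt{x'})^2\le D(p_x\|p_{x'})\le (x-x')^2/x'.$$

In particular the divergence is at most 4 if $x\le x'$ lie in the same $I_j$. The identity $p_x(y)=p_y(y)e^{-D(p_y\|p_x)}$ and Fourier inversion give, respectively,

$$p_x(y)\le \frac{Ke^{-(\sqrt x-\sqrt y)^2}}{\sqrt{1+y}},\qquad |\Delta^rp_x(y)|\le K_r(1+x)^{-(r+1)/2}\quad(r\ge0). \tag{4}$$

For each $\mu$, fix an optimal input law $\nu$ for $C(\mu)$, with output law $q$. It has mean $\mu$, and there is a $\lambda>0$ such that, with $Z=e^{C(\mu)-\lambda\mu}$,

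$$D(p_x\|q)\le\log Z+\lambda x\quad(x\ge0),\qquad\text{with equality on }\operatorname{supp}\nu. \tag{5}$$

These are the usual optimality conditions; see [16, Theorem 1] and the start of the Appendix. Taking $x=0$ gives $\lambda\mu\le C(\mu)\le1+\log(1+\mu)$, so $\lambda\le K$.

Let $\psi$ be the digamma function and let $f_0(y)=y\psi(y)$, with $f_0(0)=0$. Then

$$\begin{aligned}\mathsf Pf_0(x)&=x\log x+s(x),& s(x)&=x\int_x^\infty e^{-t}\,\frac{dt}t,\\ \mathsf Bf_0(x)&=x\log\frac xn+x\psi(n)+s_n(x),\quad& s_n(x)&=x\int_x^n\Big(1-\frac tn\Big)^{n-1}\frac{dt}t .\end{aligned} \tag{6}$$

Indeed, $\mathsf Bf_0(x)/x$ is the mean of $\psi(1+Y)$ under Binomial$(n-1,x/n)$. It equals $\psi(n)$ at $x=n$ and has derivative $(1-(1-x/n)^{n-1})/x$. This gives the second line, and the first is its limit. Note that $0\le s(x)\le e^{-x}$.

Define $w(y)=e^{f_0(y)-y}/y!$. Then $w(0)=1$, and the Stirling series for $\psi$ and $\log\Gamma$ give

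$$w(y)=\frac1{\sqrt{2\pi ey}}\exp\Big(-\frac1{6y}+\frac{\vartheta_y}{90y^3}\Big),\qquad 0\le\vartheta_y\le1,\quad y\ge1. \tag{7}$$

Define $h$, $\sigma$ and $\sigma_n$ by

$$Zq(y)=w(y)e^{h(y)-\lambda y},\qquad \sigma=s+\mathsf Ph,\qquad \sigma_n=s_n+\mathsf Bh .$$

By (6), $D(p_x\|q)=\log Z+\lambda x-\sigma(x)$. Thus (5) says that

$$\sigma\ge0\ \text{ on }[0,\infty),\qquad \sigma=0\ \text{ on }\operatorname{supp}\nu . \tag{8}$$

Now let $(X_i,Y_i)$, $1\le i\le k$, be independent input–output pairs with $X_i\sim\nu$. Put $S=\sum X_i$ and $T=\sum Y_i$. **The prior $W$** is the law of $(X_1,\dots,X_k)/S$ given $T=n$. Given the inputs and $T=n$, the outputs are multinomial with this parameter. So the Bayes mixture of $W$ is exactly

$$Q(y_1,\dots,y_k)=\frac{q(y_1)\cdots q(y_k)}{q^{*k}(n)},\qquad \sum y_i=n,$$

where $*$ denotes convolution. Also $P_\theta(y)=\prod_i p_{n\theta_i}(y_i)/p_n(n)$, and each count is binomial under $P_\theta$. The second line of (6) therefore gives the exact identity

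$$D(P_\theta\|Q)=L-\sum_{i=1}^k\sigma_n(n\theta_i),\qquad L:=kC(\mu)+\log\frac{q^{*k}(n)}{w(n)} . \tag{9}$$

Finally, consider a family of functions $f$ on subsets of $[0,\infty)$, indexed by $\mu$ or by $(n,k)$. We call it *localized* if

$$|f(x)|\le K_{m,a}(1+x)^{-m}e^{a\lambda x}\qquad\text{for every }m\ge0\text{ and }a>0 .$$

This property is preserved by sums, by $\Delta$, by positive powers of $|f|$, and by polynomial factors. It is preserved by taking the supremum over arguments $x'$ with $1+x'\asymp1+x$. It is also preserved by $\mathsf P$, because $p_x(y)e^{ty}=e^{x(e^t-1)}p_{xe^t}(y)$ and the mean of $(1+y)^{-m}$ under $p_x$ is at most $K_m(1+x)^{-m}$.

## III. The Lower and Upper Values

We first state four results whose proofs are in the Appendix. Part (c) of the proposition is the main estimate.

**Proposition 1. The Optimal Poisson Output:**

(a) We have $\lambda\asymp1/\mu$, $Z\asymp\lambda^{-1/2}$, and

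$$\nu(I_j)\le K\sqrt\lambda\,e^{-\lambda j^2},\qquad q(y)\le K\sqrt\lambda\,(1+y)^{-1/2}e^{-c\lambda y}.$$

(b) We have $|h(y)|\le K(1+\lambda^2y)$ and $|\Delta h(y)|\le K(\lambda+(1+y)^{-1/2})$.

(c) The function $h$ is localized.

By (a), a localized function has integral $O(\sqrt\lambda)$ with respect to $\nu$.

**Lemma 1. Binomial and Poisson Risks:** There is a localized sequence $g\ge0$, vanishing for $y>n$, such that

$$|\sigma_n-\sigma|\le \frac{\mathsf Bg}n\ \text{ on }[0,n],\qquad \frac{g(y)}n\le K+\frac{K\lambda y}{\sqrt n}.$$

**Lemma 2. The Generating Function:** Define $\eta$ by

$$\sqrt{2e}\sum_yw(y)e^{h(y)}t^y=(1-t)^{-1/2}+\tfrac1{12}(1-t)^{1/2}+\sum_y\eta(y)t^y . \tag{10}$$

There are $\lambda_0>0$ and an absolute constant $\kappa\in(0.8,1.3)$ such that, for $\lambda\le\lambda_0$ and $\operatorname{Re}z\ge\lambda/2$,

$$|\eta(y)|\le K(1+y)^{-5/2}e^{\lambda y/2},\qquad \sum_y\eta(y)e^{-zy}=\kappa+O(|z|).$$

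**Lemma 3. Convolution Bounds:** Let $\chi(u)=Ee^{iu\lambda(Y_1-\mu)}$. Then $|\chi(u)|\le(1+cu^2)^{-1/4}$ for $|u|\le\pi/\lambda$. Moreover,

$$\max_yq^{*j}(y)\le K\lambda/\sqrt j\quad(j\ge2),\qquad q^{*k}(n)\ge c\lambda/\sqrt k .$$

Both the lower and the upper bound use the following consequence:

$$\Omega:=E_Q\exp\Big(\frac1n\sum_ig(Y_i)\Big)\le1+K\lambda^{3/2}. \tag{11}$$

To prove it, note that for large $n$ the factor $e^{3g(y)/n}$ is absorbed by half of the exponential decay of $q$. Since $g$ is localized,

$$\sum_yq(y)\big(e^{3g(y)/n}-1\big)\le\frac3n\sum_yq(y)g(y)e^{3g(y)/n}\le\frac{K\sqrt\lambda}n .$$

For $k\ge3$, divide the coordinates into three blocks, each having a complement of size at least $\max(2,k/2)$. By Lemma 3, the $Q$-marginal of a block is at most $K$ times the product of the laws $q$. Hence

$$E_Q\Big[\exp\Big(\frac3n\sum_{i\in\text{block}}g(Y_i)\Big)-1\Big]\le K\big[(1+K\sqrt\lambda/n)^k-1\big]\le K\lambda^{3/2},$$

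and Hölder's inequality gives (11).

For $k=2$ we have $\lambda n\asymp1$. Thus $g(y)\le K(1+y)^{-2}$ and $Q(Y_1=y)\le K[(1+y)(1+n-y)]^{-1/2}$. It follows that $E_Qg(Y_1)\le Kn^{-1/2}$, which again gives (11).

### A. Lower Value

By (9), Lemma 1 and Jensen's inequality, the Bayes risk of $W$ is at least

$$L-\log\Omega-k\,\frac{E[\sigma(nX_1/S)\,p_S(n)]}{q^{*k}(n)}, \tag{12}$$

where the integrand is zero if $S=0$. We show that the last term is $O(\lambda^{3/2})$.

If $S\notin[n/2,2n]$, then $p_S(n)\le Ke^{-cn}$. Each of $k$, $1/q^{*k}(n)$ and $\max_{[0,n]}\sigma$ is at most $Kn$. So this event contributes $O(n^3e^{-cn})$.

Suppose that $S\in[n/2,2n]$. By (8), $\sigma(X_1)=0$, and $\sigma'(X_1)=0$ if $X_1>0$. Taylor's theorem gives

$$\sigma(nX_1/S)\le(n/S-1)^2f(X_1),\qquad f(x)=x^2\sup_{x/2\le x'\le2x}|\sigma''(x')|,\quad f(0)=0 .$$

The function $f$ is localized, since $\sigma''(x)=(1-1/x)e^{-x}+\mathsf P\Delta^2h(x)$. Also, by (4),

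$$(n/S-1)^2p_S(n)\le Kn^{-3/2}e^{-c(S-n)^2/n}. \tag{13}$$

Let $k\ge3$, and let $J\subset[0,2n]$ be an interval of length at most $\sqrt n$. Given $S-X_1\in J$, the count $T-Y_1$ lies within $2\sqrt n$ of $J$ with probability at least $1/2$, by Chebyshev's inequality. Lemma 3 then gives

$$\Pr(S-X_1\in J)\le K\sqrt n\max_yq^{*(k-1)}(y)\le K\sqrt n\,q^{*k}(n). \tag{14}$$

Condition on $X_1$ and sum (13) over consecutive intervals of this length. The resulting contribution to the last term of (12) is at most

$$\frac{Kk}n\int f\,d\nu\le K\lambda^{3/2}.$$

Now let $k=2$. When $X_1\le n/4$ we need only intervals $J\subset[n/4,2n]$. Each meets boundedly many $I_j$, so (14), without its middle term, follows from Proposition 1(a). When $n/4<X_1\le2n$ we have $f(X_1)\le Kn^{-3}$, and the contribution is $O(n^{-3})$.

Thus the Bayes risk of $W$ is at least $L-K\lambda^{3/2}$.

### B. Upper Value

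Define **the code**

$$\tilde Q(y)=\Omega^{-1}Q(y)\exp\Big(\frac1n\sum_ig(y_i)\Big).$$

By (9), Lemma 1 and (8), every $\theta$ satisfies

$$D(P_\theta\|\tilde Q)=L+\log\Omega-\sum_i\Big(\sigma_n+\frac{\mathsf Bg}n\Big)(n\theta_i)\le L+\log\Omega .$$

Together with (11) and Section III-A, this proves

$$R(n,k)=L+O\big((k/n)^{3/2}\big), \tag{15}$$

as well as the assertions about $W$ and $\tilde Q$.

## IV. Proof of the Main Theorem for Fixed $k$

### A. Expansion of the Poisson Capacity

Let $F(z)=\sum_yw(y)e^{h(y)-zy}$, so that $F(\lambda)=Z$ and $\mu=-(\log F)'(\lambda)$. For $\operatorname{Re}z\ge\lambda/2$ and $|z|$ sufficiently small, Lemma 2 gives

$$\sqrt{2ez}\,F(z)=1+\kappa\sqrt z+z/3+O(|z|^{3/2}).$$

With $b=1/3-\kappa^2/2$, it follows that

$$\log F(z)=-\tfrac12\log(2ez)+\kappa\sqrt z+bz+r(z),\qquad |r(z)|\le K|z|^{3/2}. \tag{16}$$

The function $r$ is analytic in the interior of this region. Cauchy's estimate on a disk of radius $\lambda/4$ gives $r'(\lambda)=O(\sqrt\lambda)$. Put $\epsilon=\sqrt\lambda$ and $\tau=(2\mu)^{-1/2}$. Differentiating (16) yields

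$$2\lambda\mu=1-\kappa\epsilon-2b\epsilon^2+O(\epsilon^3),\qquad \epsilon=\tau-\tfrac12\kappa\tau^2+O(\tau^3). \tag{17}$$

Since $C(\mu)=\lambda\mu+\log F(\lambda)$,

$$\begin{aligned}C(\mu)-\tfrac12\log\mu&=\tfrac12\big(2\lambda\mu-1-\log(2\lambda\mu)\big)+\kappa\epsilon+b\epsilon^2+O(\epsilon^3)\\&=\kappa\tau+(b-\kappa^2/4)\tau^2+O(\tau^3).\end{aligned}$$

This is (1).

### B. Expansion of the Redundancy

In the rest of this section, constants may depend on $k$. Let $[t^n]$ denote coefficient extraction. The definition of $L$ gives $w(n)e^L=(we^h)^{*k}(n)$. By (10),

$$(2e)^{k/2}w(n)e^L=[t^n]\Big((1-t)^{-1/2}+\kappa+\tfrac1{12}(1-t)^{1/2}+\Phi(t)\Big)^k, \tag{18}$$

where $\Phi(t)=\sum_{y\le n}\eta(y)t^y-\kappa$. Since $\lambda n\asymp1$, Lemma 2 shows that the coefficients of $\Phi$ are $O((1+y)^{-5/2})$. Comparing $\sum_{y\le n}\eta(y)$ with $\sum_y\eta(y)e^{-\lambda y}$ shows that $\Phi(1)=O(1/n)$. Each power $\Phi^l$ with $1\le l\le k$ inherits both properties.

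A term of (18) that contains $\Phi$ is a multiple of $(1-t)^{-j/2}\Phi^l$ with $j\le k-1$ and $l\ge1$. If $j\le0$, both factors have coefficients $O((1+y)^{-3/2})$, and so does their product.

If $j\ge1$, split the convolution according to whether the index $y$ in $\Phi^l$ exceeds $n/2$. The indices $y>n/2$ contribute $O(n^{(j-5)/2})$. For $y\le n/2$, replacing $[t^{n-y}](1-t)^{-j/2}$ by $[t^n](1-t)^{-j/2}$ makes an error $O(yn^{j/2-2})$. The coefficients of $\Phi^l$ with $y\le n/2$ sum to $O(1/n)$, so these indices contribute $O(n^{j/2-2})$.

Thus all terms containing $\Phi$ contribute $O(n^{(k-5)/2})$. For the other terms, use

$$[t^n](1-t)^{-a}=\frac{n^{a-1}}{\Gamma(a)}\Big(1+\frac{a(a-1)}{2n}+O(n^{-2})\Big).$$

The powers $a=k/2$, $(k-1)/2$ and $(k-2)/2$ occur with coefficients $1$, $k\kappa$ and $\binom k2\kappa^2+k/12$. So (18) equals

$$\frac{n^{k/2-1}}{\Gamma(k/2)}\Big[1+\frac{\alpha_k}{\sqrt n}+\frac1n\Big(\frac{k(k-2)}6+\frac{\kappa^2k(k-1)(k-2)}4\Big)+O(n^{-3/2})\Big].$$

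Taking logarithms and using (7), we obtain

$$L=A(n,k)+\alpha_k/\sqrt n+\beta_k/n+O_k(n^{-3/2}). \tag{19}$$

With (1) and (15), this proves (2) for each fixed $k$.

### C. Jeffreys' Prior Is Not Least Favorable to Second Order

Let $Q_J$ be the mixture of Jeffreys' prior $W_J$. Then

$$Q_J(Y_1=0)=\frac{[t^n](1-t)^{-(k-1)/2}}{[t^n](1-t)^{-k/2}}\asymp n^{-1/2}.$$

The preceding calculation gives $(we^h)^{*j}(n)\sim(2e)^{-j/2}[t^n](1-t)^{-j/2}$ for $j=k-1$ and $j=k$. (For $j=1$ this follows directly from Lemma 2.) Hence

$$Q(Y_1=0)\sim\sqrt{2e}\,e^{h(0)}Q_J(Y_1=0).$$

Here $h(0)=\sigma(0)\ge0$, and $\tilde Q\ge Q/\Omega$. Relative entropy dominates squared Hellinger distance, so for large $n$

$$D(Q_J\|\tilde Q)\ge\Big(\sqrt{\tilde Q(Y_1=0)}-\sqrt{Q_J(Y_1=0)}\Big)^2\ge c_kn^{-1/2}.$$

The Bayes risk of $W_J$ is therefore

$$\int D(P_\theta\|\tilde Q)\,W_J(d\theta)-D(Q_J\|\tilde Q)\le R(n,k)+O(n^{-3/2})-c_kn^{-1/2},$$

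which proves the last assertion of the theorem.

## V. Extension to Growing Alphabets

Constants are again independent of $k$. Section IV covers the finitely many values $k<32$, so let $k\ge32$. By (15), we must show that

$$\mathcal E:=L-A(n,k)-\alpha_k/\sqrt n-\beta_k/n-k\delta(\mu)=O(\tau^3).$$

In Parts 1 and 2, $\lambda$ is below a sufficiently small constant.

*Part 1. A Uniform Expansion of $q^{*k}(n)$*

Fourier inversion gives

$$q^{*k}(n)=\frac\lambda{2\pi}\int_{|u|\le\pi/\lambda}\chi(u)^k\,du,\qquad \chi(u)=\frac{F(\lambda-i\lambda u)}{F(\lambda)}e^{-i\lambda\mu u}.$$

Let $|u|\le\epsilon^{-1/2}$. Since $\mu=-(\log F)'(\lambda)$, the quantity $\log\chi(u)$ is the remainder after the linear Taylor term of $\log F$ at $\lambda$. Cauchy's estimate gives $|r''(\lambda-i\lambda u)|\le K\lambda^{-1/2}(1+u^2)$. Thus (16) yields

$$\log\chi(u)=\ell_0(u)+\epsilon\ell_1(u)+O\big(\epsilon^3u^2(1+u^2)\big),$$

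where

$$\ell_0(u)=-\tfrac12\big(\log(1-iu)+iu\big),\qquad \ell_1(u)=\kappa\big(\sqrt{1-iu}-1+iu/2\big).$$

We have $|e^{\ell_0}|=(1+u^2)^{-1/4}$ and $|\ell_1|\le Ku^2$. On the present range, $\log(1+u^2)\ge u^2\epsilon\log(1/\epsilon)$. For small $\epsilon$ this gives

$$|\log\chi-\ell_0|\le K\epsilon u^2\le\tfrac18\log(1+u^2).$$

Expanding the exponential, we obtain

$$\Big|\chi^k-e^{k\ell_0}\big(1+k\epsilon\ell_1+\tfrac12k^2\epsilon^2\ell_1^2\big)\Big|\le K\epsilon^3(1+ku^2)^3(1+cu^2)^{-k/8}. \tag{20}$$

The same bound holds for $|u|>\epsilon^{-1/2}$, with $\chi$ replaced by zero beyond $\pi/\lambda$. Indeed $\epsilon u^2>1$ there, so each term on the left satisfies the bound separately, the first by Lemma 3.

For $k\ge32$ the right side of (20) has integral $O(\epsilon^3k^{-1/2})$. The number $\gamma_k=(2\pi)^{-1}\int e^{k\ell_0}du$ is the Gamma$(k/2)$ density at $k/2$, so $\gamma_k\asymp k^{-1/2}$. The integrals of $|e^{k\ell_0}|\,|k\ell_1|^j$ for $j=1,2$ are $O(k^{-1/2})$. Consequently

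$$q^{*k}(n)=\lambda\gamma_k\big(1+a_k\epsilon+b_k\epsilon^2+O(\epsilon^3)\big), \tag{21}$$

where $a_k$ and $b_k$ depend only on $k$ and are bounded.

*Part 2. Identification of the Coefficients*

By (17) and (21), $\log(\mu q^{*k}(n))$ is a quadratic polynomial in $\tau$, with coefficients depending only on $k$, plus a uniform error $O(\tau^3)$. Substitute this, (7), and the definition of $\delta$ into $\mathcal E$. The multiples of $\log n$ cancel, and $1/n=2\tau^2/k$. Hence

$$\mathcal E=\Pi_k(\tau)+O(\tau^3)$$

uniformly, where $\Pi_k$ is a polynomial of degree at most two that depends only on $k$.

Now hold $k$ fixed and let $n\to\infty$. By (1) and (19), $\mathcal E=O_k(\tau^3)$. So $\Pi_k$ is identically zero, and $\mathcal E=O(\tau^3)$ uniformly in $k$.

*Part 3. Alphabets Comparable to the Sample Size*

In the remaining case $\lambda\ge c$, so $\mu\asymp1$. Lemma 3 gives $q^{*k}(n)\asymp w(n)$, and therefore $L=kC(\mu)+O(1)$. Stirling's formula gives $A(n,k)=\frac{k-1}2\log\mu+O(1)$. Together with (3), these show that $\mathcal E=O(1)=O(\tau^3)$. The theorem is proved. ∎

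## Appendix

**The Optimality Conditions (5):** Input laws with mean at most $\mu$ form a weakly compact set. The mutual information is continuous on it, because entropy is continuous on laws on the nonnegative integers with bounded mean, and the entropy of $p_x$ grows logarithmically. So a maximizer $\nu$ exists. Since $C$ is concave, nondecreasing and unbounded, it has a supergradient $\lambda>0$ at $\mu$, and $\nu$ has mean $\mu$.

Mix $\nu$ with a point mass at $x$, giving the latter weight $t$, and let $q_t$ be the output law. The mutual information is at least $(1-t)C(\mu)+tD(p_x\|q_t)$ and at most $C(\mu)+\lambda t(x-\mu)$. Letting $t\downarrow0$ gives the inequality in (5). Integration gives equality $\nu$-almost everywhere, and continuity in $x$ extends it to the support.

**Lemma 4. The Weights Form a Poisson Mixture:** Let $v(y)=w(y)e^{-\lambda y}$. There is a positive measure $\rho$ with $v(y)=\int p_x(y)\rho(dx)$. It satisfies

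$$\rho(I_j)\le K,\qquad \int x^ms\,d\rho\le m!\quad(m=0,1,\dots),\qquad \int s\,d\rho\le\frac1{2e}.$$

*Proof:* Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_j$ the sum of a Poisson$(1)$ number of independent exponential variables of mean $1/j$. Then $\xi_j$ has mean $1/j$ and variance $2/j^2$, and $Ee^{-y\xi_j}=e^{-y/(y+j)}$. With $\gamma$ Euler's constant, put

$$V=\exp\Big(-\gamma+\sum_j(1/j-\xi_j)\Big).$$

The series converges almost surely, and the partial products have bounded moments of every order. Hence $EV^y=e^{y\psi(y+1)}$, which equals $e^{f_0(y)+1}$ for $y\ge1$.

Let $\xi$ equal $Ve^{-1-\lambda}$ with probability $1/e$ and zero otherwise, the choice being independent of $V$. Then $E\xi^y=y!\,v(y)$ for all integers $y\ge0$. So we may take $\rho(dx)=e^x\Pr(\xi\in dx)$.

On $I_j$ we have $p_x(j^2)\ge c/(1+j)$, while $v(j^2)\le K/(1+j)$. Thus $\rho(I_j)\le K$. Since $s(x)\le e^{-x}$, we also have $\int x^ms\,d\rho\le m!\,v(m)\le m!$.

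Finally, $\phi(x)=e^xs(x)=\int_0^\infty\frac x{x+t}e^{-t}dt$ is increasing and concave, and $E(V/e)=e^{-\gamma}$. Hence $\int s\,d\rho\le\phi(e^{-\gamma})/e$. At $x=e^{-\gamma}$ the series for the exponential integral gives $\phi(x)\le xe^x(x-x^2/4+x^3/18)<1/2$. ∎

The next lemma is a discrete inequality of Landau–Kolmogorov type.

**Lemma 5. Interpolation of Differences:** Given integers $m,r\ge1$ and $\varepsilon>0$, there are $N$ and $K'$ such that every sequence $G$ satisfies

$$|G(m)-G(0)|\le\frac\varepsilon N\sum_{j=0}^N|G(j)|+K'\max_{0\le j\le N}|\Delta^rG(j)| .$$

*Proof:* For polynomials $\Pi$ of degree less than $r$ and all large $N$,

$$|\Pi(m)-\Pi(0)|\le K_r\,mN^{-2}\sum_{j=0}^N|\Pi(j)|.$$

This follows by rescaling to $[0,1]$, where the maximum of the derivative is bounded by a constant times the $L^1$ norm, and comparing that norm with its Riemann sum. Choose $N$ with $K_rm/N\le\varepsilon$. Apply the inequality to the polynomial that interpolates $G$ at $0,\dots,r-1$. On $\{0,\dots,N\}$ it differs from $G$ by at most $K_{r,N}\max_{j\le N}|\Delta^rG(j)|$. ∎

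**Proof of Proposition 1:**

*Step 1: Upper bounds.* Suppose that $\nu(I_j)>0$, and let $x$ be the least support point in $I_j$. Since $q\ge\int_{I_j}p_{x'}\,\nu(dx')$, convexity of relative entropy and (5) give

$$\log Z+\lambda x=D(p_x\|q)\le4-\log\nu(I_j).$$

Thus

$$Z\nu(I_j)\le e^{4-\lambda j^2}. \tag{22}$$

For $x\in I_j$ we have $(\sqrt x-\sqrt y)^2\ge\frac12(j-\sqrt y)^2-1$. Also $\lambda j^2+\frac14(j-\sqrt y)^2\ge\lambda y/(1+4\lambda)$. Summing (4) against (22) gives

$$Zq(y)\le K(1+y)^{-1/2}e^{-\lambda y/(1+4\lambda)},\qquad\text{and so}\qquad h(y)\le K+4\lambda^2y . \tag{23}$$

*Step 2: Parts (a) and (b).* Put $U(y)=1+\lambda^2y$. By (8), $\mathsf Ph\ge-1$, so (23) gives $\mathsf P|h|\le KU$. The law $p_y$ gives mass at least $c$ to $[y,y+\sqrt y]$. Hence $|h(y+j)|\le KU(y)$ for some integer $0\le j\le\sqrt y$.

The moment sequence $y!\,q(y)$ is log-convex, so $f_0+h$ is convex. Since $\Delta^2f_0(y)\le2/(1+y)$,

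$$\Delta^2h(y)\ge-2/(1+y). \tag{24}$$

It follows that $h(y)\ge2h(y+j)-h(y+2j)-2\ge-KU(y)$. This proves the first bound in (b).

For $1\le j\le y/2$, use (24) to compare $\Delta h(y)$ with the slopes of $h$ over $[y-j,y]$ and $[y,y+j]$. The result is $|\Delta h(y)|\le K(U(y)/j+j/y)$. For $y\ge2$ we may take $j\asymp\sqrt{yU(y)}$, since $\lambda\le K$. This gives the second bound in (b), the cases $y=0,1$ being immediate.

Now (23), together with $|h(y)|\le K$ for $y\le\lceil1/\lambda\rceil$, gives

$$Z=\sum_yZq(y)\asymp\lambda^{-1/2},\qquad Z\mu=\sum_yyZq(y)\asymp\lambda^{-3/2}.$$

With (22) and (23), this proves (a).

*Step 3: A weighted inequality.* Put $G=Zq-v=v\,(e^h-1)$. This is the Poisson mixture of the signed measure $Z\nu-\rho$. Fix an integer $m\ge1$ and let $a_m(y)=(y+m)!/y!$, so that $x^mp_x(y)=a_m(y)p_x(y+m)$. By (8),

$$\int x^m\sigma\,d(Z\nu-\rho)\le0 .$$

Substituting $\sigma=s+\mathsf Ph$ and using Lemma 4, we get

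$$\sum_ya_m(y)h(y)G(y+m)\le\int x^ms\,d\rho\le m! . \tag{25}$$

All sums converge absolutely by (a) and (b). Without the shift by $m$, every term on the left would be nonnegative. We will remove the shift by using the smoothness of $G$.

Both $Z\nu$ and $\rho$ give bounded mass to each $I_j$. Apply the second bound in (4) for $x\ge y/4$ and the first for $x<y/4$. This gives

$$|\Delta^rG(y)|\le K_r(1+y)^{-r/2}\qquad(r\ge1). \tag{26}$$

*Step 4: Part (c).* Let

$$\omega(y)=(1+y)^{m-1/2}e^{-\lambda y},\qquad \Sigma=\sum_{y\le\lambda^{-2}}\omega(y)h(y)^2 .$$

For $y>\lambda^{-2}$ we have $\lambda y\ge\sqrt y$. There $|G(y)|\le Ke^{-c\sqrt y}$ and $|h(y)|\le K(1+y)$, so these indices contribute $O_m(1)$ to (25).

For $y\le\lambda^{-2}$ we have $|h|\le K$, so $hG\ge cvh^2$ and $|G|\le Kv|h|$. Therefore (25) implies

$$c\,\Sigma\le K_m+\sum_{y\le\lambda^{-2}}a_m(y)\,|h(y)|\,|G(y+m)-G(y)| .$$

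Apply Lemma 5 to $G(y+\cdot)$ with $r=2m+4$. By (26), the terms containing $\Delta^rG$ sum to at most $K_{m,\varepsilon}$. So do the terms containing $G(y+j)$ with $y+j>\lambda^{-2}$. For the other terms, note that

$$a_m(y)v(y+j)\le K_m\min\{\omega(y),\omega(y+j)\},$$

with a constant independent of $j$. By the Cauchy–Schwarz inequality, they sum to at most $K_m\varepsilon\Sigma$. Thus

$$c\,\Sigma\le K_{m,\varepsilon}+K_m\varepsilon\Sigma .$$

Since $\Sigma$ is finite, a small $\varepsilon$ gives $\Sigma\le K_m$.

As $m$ is arbitrary, $|h(y)|\le K_m(1+y)^{-m}e^{\lambda y/2}$ for every $m$ and all $y\le\lambda^{-2}$. For larger $y$ the same bound follows from (b). A weighted geometric mean of this bound and $|h(y)|\le K(1+y)$ replaces $\lambda/2$ by any smaller positive multiple of $\lambda$. This proves (c). ∎

**Proof of Lemma 1:** Put $d(x)=n|\sigma_n(x)-\sigma(x)|$ on $[0,n]$. We first show that

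$$d\text{ is localized}\qquad\text{and}\qquad d(x)\le K(1+x)(1+\lambda\sqrt x). \tag{27}$$

Both $e^{-t}$ and $(1-t/n)_+^{n-1}$ are at most $e^{-t/2}$. For $t\le n/2$ their logarithms differ by at most $(t+t^2)/n$. So the two functions differ by at most $2(t+t^2)e^{-t/2}/n$ for all $t\ge0$, and $n|s_n(x)-s(x)|\le Ke^{-x/4}$.

It remains to treat $n|\mathsf Bh-\mathsf Ph|$. Summing the bound on $\Delta h$ gives $|h(y')-h(y)|\le K|y'-y|(\lambda+(1+y)^{-1/2})$ for all $y,y'$. Hence, if $Y$ is binomial or Poisson with mean $x$,

$$E\big(h(Y)-h(\lfloor x\rfloor)\big)^2\le K(1+\lambda^2x). \tag{28}$$

The density of the binomial law with respect to $p_x$ is $\Lambda(y)=p_{n-x}(n-y)/p_n(n)$, which is zero for $y>n$.

If $x>n/2$, the bound in (27) follows from (28). Also $\Lambda\le K\sqrt n$, so $n|\mathsf Bh-\mathsf Ph|\le Kx^{3/2}\mathsf P|h|$, which is localized.

If $x\le n/2$, then $\Lambda\le K$ by (4). Since $\Lambda(y+1)/\Lambda(y)=(n-y)/(n-x)$ for $y\le n$, the maximum $\Lambda_*$ occurs at $\lceil x\rceil$. Multiply these ratios outward from the maximum and use $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$. This gives

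$$0\le1-\Lambda(y)/\Lambda_*\le2(1+|y-x|)^2/n .$$

The difference $\mathsf Bh-\mathsf Ph$ is the covariance of $\Lambda$ and $h$ under $p_x$. Therefore

$$n|\mathsf Bh(x)-\mathsf Ph(x)|\le K(1+x)\sqrt{\operatorname{Var}_{p_x}h}.$$

The variance is bounded both by (28) and by the localized function $\mathsf P(h^2)$. This proves (27).

For $0\le y\le n$, define

$$g(y)=2\sup\{d(x):0\le x\le n,\ |x-y|\le\sqrt{2x}\}.$$

Chebyshev's inequality gives $\mathsf Bg\ge d$. In the supremum $1+x\asymp1+y$, so $g$ also satisfies (27). For $y\le n$ this gives the stated bound on $g(y)/n$. ∎

**Proof of Lemma 2:** The coefficient of $t^y$ in $(1-t)^{-1/2}+\frac1{12}(1-t)^{1/2}$ is $(\pi y)^{-1/2}(1-\frac1{6y}+O(y^{-2}))$. By (7),

$$\eta(y)=\sqrt{2e}\,w(y)(e^{h(y)}-1)+O((1+y)^{-5/2}).$$

Fix $a\in(0,1/2]$ such that $a\lambda(\mu')\le\lambda(\mu)$ whenever $1/2\le\mu'/\mu\le2$. This is possible by Proposition 1(a). We have $|e^h-1|\le|h|e^{\max(h,0)}$. So for $\lambda\le a/8$, (23) and Proposition 1(c) give

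$$|\eta(y)|\le K(1+y)^{-5/2}e^{a\lambda y}.$$

Consequently $H_\mu(z)=\sum_y\eta(y)e^{-zy}$ is $K$-Lipschitz on $\operatorname{Re}z\ge a\lambda$.

Suppose that $\tilde h$ has polynomial growth and $s+\mathsf P\tilde h\ge0$. By (8), $\sum q\,(\tilde h-h)=\int(s+\mathsf P\tilde h)\,d\nu\ge0$. Jensen's inequality then gives

$$\sum_yw(y)e^{\tilde h(y)-\lambda y}=Z\sum_yq(y)e^{\tilde h(y)-h(y)}\ge Z . \tag{29}$$

Let $\mu$ be large, and take for $\tilde h$ the function $h$ belonging to some $\mu'\in[\mu/2,2\mu]$, with multiplier $\lambda'$. Then

$$H_\mu(\lambda)\le H_{\mu'}(\lambda)\le H_{\mu'}(\lambda')+K/\mu .$$

The roles of $\mu$ and $\mu'$ can be exchanged. Summing over dyadic intervals shows that $H_\mu(\lambda)=\kappa+O(1/\mu)$ for a constant $\kappa$. The Lipschitz bound now gives $H_\mu(z)=\kappa+O(|z|)$ for $\operatorname{Re}z\ge\lambda/2$.

It remains to bound $\kappa=\lim_{\mu\to\infty}(\sqrt{2e}\,Z-\lambda^{-1/2})$. Put $\kappa_0=\lim_{\lambda\to0}(\sqrt{2e}\sum v-\lambda^{-1/2})$, which exists by (7). Taking $\tilde h=0$ in (29) gives $\kappa\le\kappa_0$. On the other hand, (8) and Lemma 4 give

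$$Z-\sum v\ge\sum vh=\int\mathsf Ph\,d\rho\ge-\int s\,d\rho\ge-\frac1{2e}.$$

So $\kappa\ge\kappa_0-(2e)^{-1/2}>\kappa_0-0.43$.

By (7), $\sqrt{2\pi ey}\,w(y)$ lies between $1-\frac1{6y}$ and $1-\frac1{7y}$ for $y\ge1$. Also $\sum_{y\ge1}y^{-1/2}e^{-\lambda y}=\sqrt{\pi/\lambda}+\zeta(1/2)+o(1)$. Hence

$$\sqrt{2e}+\frac{\zeta(1/2)-\zeta(3/2)/6}{\sqrt\pi}\le\kappa_0\le\sqrt{2e}+\frac{\zeta(1/2)-\zeta(3/2)/7}{\sqrt\pi}.$$

With $\zeta(1/2)=-1.4603\ldots$ and $\zeta(3/2)=2.6123\ldots$, we get $1.26<\kappa_0<1.30$. Thus $0.8<\kappa<1.3$. ∎

**Proof of Lemma 3:** First let $\lambda$ be small. Lemma 2 and $Z\asymp\lambda^{-1/2}$ give, for a constant $u_0$,

$$|\chi(u)|=|F(\lambda-i\lambda u)|/Z\le\tfrac12(u_0/|u|)^{1/2},\qquad 0<|u|\le\pi/\lambda .$$

We may assume that $2u_0\le\pi/\lambda$. This proves the bound on $\chi$ for $|u|\ge u_0$. For $0<|u|<u_0$ we use Cramér's doubling argument. Iterate $1-|\chi(2u)|^2\le4(1-|\chi(u)|^2)$ until the argument has modulus in $[u_0,2u_0)$. This gives $1-|\chi(u)|^2\ge3u^2/(16u_0^2)$, which suffices.

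If instead $\lambda\ge c$, then $q(0),q(1)\ge c$ by Proposition 1. The bound follows from $|\chi(u)|^2\le1-2q(0)q(1)(1-\cos\lambda u)$.

For $j\ge3$, Fourier inversion gives

$$q^{*j}(y)\le\frac\lambda{2\pi}\int(1+cu^2)^{-j/4}du\le K\lambda/\sqrt j .$$

For $j=2$, convolve the bound $q(y)\le K\sqrt\lambda(1+y)^{-1/2}$ with itself.

For the lower bound, note that $\lambda(Y_1-\mu)$ has a bounded third absolute moment by Proposition 1(a). Its variance $\varsigma^2$ is bounded below by the estimate on $\chi$. So $\chi(u/\sqrt k)^k-e^{-\varsigma^2u^2/2}\to0$ as $k\to\infty$, uniformly in $\mu$ and locally uniformly in $u$. For $k\ge4$ we have $|\chi(u/\sqrt k)|^k\le(1+cu^2/4)^{-1}$ on the range of inversion. Therefore

$$\frac{\sqrt k}\lambda\,q^{*k}(n)-\frac1{\varsigma\sqrt{2\pi}}\to0$$

uniformly, which proves the lower bound for $k\ge k_0$, with $k_0$ a constant.

For $k<k_0$ we have $\lambda n\asymp1$, and Proposition 1 gives $q(y)\ge c\lambda$ for all $y\le n$. Then $q^{*k}(n)\ge(c\lambda)^k\binom{n+k-1}{k-1}\ge c\lambda$. ∎
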